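# On the Logarithmic Growth of Cascade-Correlation Networks for Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Some tree automata cannot be simulated by any cascade-correlation network. Since these networks grow during learning, we ask how many hidden units they need in order to agree with a given automaton on all trees with at most n nodes. We show that O(log n) units suffice for every frontier-to-root tree automaton, with weights bounded independently of n and a fixed output margin. This holds for the logistic function and for every other sigmoid that is analytic and bounded in a strip. Under the same conditions, Ω(log n / log log n) units are necessary for every automaton that "counts", a decidable property exemplified by parity and by counting modulo three. With the step function, the automata that count need Θ(n) units, while O(log n) units suffice for all the others.*

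**Keywords**—Neural networks for structures, Cascade-correlation, Tree automata, Node complexity, Computational theory.

## 1. INTRODUCTION

Fully recurrent networks can implement every finite automaton (Omlin & Giles, 1996), but the recurrent cascade-correlation networks of Fahlman (1991) cannot (Giles et al., 1995; Kremer, 1996). Sperduti (1997) carried both facts over to frontier-to-root tree automata (FRA), with the aim of guiding the choice of an architecture for a given application. For a constructive method, however, an impossibility theorem leaves this choice open. Cascade-correlation adds units as they are needed, and every data set has a largest tree. What matters is how fast the network must grow with the size of the trees.

Later work does not determine this rate. Gori et al. (1999) bound the size of networks with unrestricted feedback that implement a FRA. Hammer et al. (2005) prove that cascades are universal approximators in probability, using multiplicative neurons in the case of trees. Knorozova and Ronca (2024) show that the regular languages recognized by sign or tanh cascades with positive recurrent weights are the star-free ones. The closest quantitative results concern transformers, where O(log n) layers simulate automata on sequences (Liu et al., 2023) and on balanced trees (Rizvi et al., 2024). Those constructions use positional encodings and direct access to distant positions. A cascade has neither.

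In this paper we show that every FRA can be simulated on all trees with at most $n$ nodes, of whatever shape, by $O(\log n)$ first-order units with an analytic sigmoid, such as the logistic function. The weights and the fan-in are bounded and the output margin is fixed. We then isolate a decidable property of automata, called counting. With bounded weights and a fixed margin, every automaton that counts needs $\Omega(\log n/\log\log n)$ such units, so the construction is optimal for each of them up to a factor $\log\log n$. With the step function the same automata need $\Theta(n)$ units, and all the others need $O(\log n)$. Thus sigmoids, which in Elman-style simulations only imitate step functions, save an exponential amount in a cascade.

Section 2 fixes the notation, Section 3 describes the networks, and Section 4 defines counting. The logarithmic construction is given in Section 5. The step function is treated in Section 6, and the lower bound for sigmoids in Section 7. Section 8 concludes.

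## 2. PRELIMINARIES

Trees are finite, ordered, and labeled over a finite ranked alphabet $\Sigma$ of maximum rank $r\ge1$. The $j$th child of a node $v$ is $v_j$, and $|v|$ is the number of nodes in the subtree rooted at $v$. Sequences are the case $r=1$.

A *context* $c$ is a tree with one leaf replaced by a hole, and $c(t)$ is the result of filling the hole with the tree $t$. The context is *even* if, for each $j$, the path from the root to the hole moves to a $j$th child an even number of times.

The *step function* $H$ equals 1 on $[0,\infty)$ and 0 elsewhere. By a *sigmoid* we mean an increasing real function that extends to a bounded holomorphic function on some strip $|\mathrm{Im}\,z|<\text{const}$. Examples are the logistic function, tanh and arctan. An affine change of the outputs can be absorbed in the weights and biases below, so we assume that the limits at $-\infty$ and $+\infty$ are 0 and 1.

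Logarithms are in base 2. The word "bounded", the letter $C$ and the $O$-notation refer to constants that may depend on the automaton, the activation function and any stated weight bound, but not on $n$.

## 3. CASCADE-CORRELATION NETWORKS FOR STRUCTURES

We use the model of Sperduti et al. (1996) and Sperduti (1997), with one input line for each label. In a *cascade* with $k$ hidden units and activation $f$, the output of unit $i$ at a node $v$ with label $a$ is

$$o_i(v)=f\Big(b_i(a)+\sum_{l\le i}\sum_j \hat w_{ilj}\,o_l(v_j)+\sum_{l<i}\bar w_{il}\,o_l(v)\Big).\tag{1}$$

The $b_i(a)$ are the *biases*, and the $\hat w_{iij}$ are the *self-weights*. The *score* of a tree is $b+\sum_i\tilde w_i\,o_i(\text{root})$, the net input of the output unit.

A *module* is a bounded group of step units with bounded fan-in, bounded integer weights and bounded biases in $\mathbb Z+\frac12$. By disjunctive normal form, a module can compute any Boolean function of the label and of boundedly many earlier bits at a node and its children. Given earlier bits *set* and *pass*, the single unit

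$$y(v)=H\Big(\sum_j y(v_j)+r\cdot\mathit{pass}(v)+(r+1)\cdot\mathit{set}(v)-r-\tfrac12\Big)\tag{2}$$

computes $\mathit{set}(v)\vee\big(\mathit{pass}(v)\wedge\bigvee_j y(v_j)\big)$.

Modules can be implemented with sigmoids by the usual high-gain argument (Omlin & Giles, 1996; Carrasco & Forcada, 2001). Choose $\eta\le1/16$ so small that input errors of size $\eta$ change each net input by at most $1/4$. Multiply all weights and biases by a constant so large that a net input of modulus at least $1/4$ gives an output within $\eta$ of the correct bit. By induction over nodes and units, all outputs are then correct to within $\eta$, however many modules are cascaded.

## 4. TREE AUTOMATA AND COUNTING

A FRA $A$ consists of a finite set $Q$ of states, a set of final states, and a map $\tau_a:Q^h\to Q$ for each label $a$ of rank $h$. It assigns to a node with label $a$ the state $q(v)=\tau_a(q(v_1),\dots,q(v_h))$, and accepts if the state of the root is final. We always take $A$ minimal: each state is reached by some tree, and any two states are distinguished by some context.

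A cascade *simulates $A$ up to size $n$* if, among trees with at most $n$ nodes, the accepted ones have score at least 1 and the others have score at most $-1$.

Each context induces a map $Q\to Q$. We say that $A$ *counts* if the map of some even context has a cycle of length at least two. Not counting is a relaxation of aperiodicity (Thomas, 1984), similar to the quasi-aperiodicity of Barrington et al. (1992). On sequences, the automata for "the number of ones is even" and "the length is divisible by three" count, while the automaton for "the length is even" does not.

Counting is decidable. To each context attach its map and the parities of the $r$ kinds of moves on its path. These pairs form a finite monoid, generated by the contexts whose hole is a child of the root.

Both lower bounds will use the following setting. Suppose that $A$ counts, and fix an even context $c$ and a tree $t_0$ whose state lies on a cycle of $c$ of length at least two. Put $t_{m+1}=c(t_m)$. Then $t_m$ has $O(m+1)$ nodes, and $t_m,t_{m+1}$ are distinguished by a context of bounded size.

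Number the nodes on the path of $c$ from 0 (the hole) to $p$ (the root). Let $x_i(m,s)$ be the output of unit $i$ at node $s$ of $c(t_m)$, so that $x_i(m,p)=x_i(m+1,0)$. By eqn (1),

$$x_i(m,s)=f\big(w_s\,x_i(m,s-1)+u_s(m)\big),\qquad 1\le s\le p.\tag{3}$$

Here $w_s$ is a self-weight of unit $i$, and $u_s(m)$ is a fixed affine function of the values $x_l(m,s-1)$ and $x_l(m,s)$ with $l<i$. Since $c$ is even, $w_1\cdots w_p\ge0$. Hence the composition of the $p$ steps is nondecreasing in $x_i(m,0)$.

## 5. LOGARITHMIC GROWTH WITH SIGMOIDS

**THEOREM 5.1.** *Let $A$ be a FRA and $f$ a sigmoid. For every $n\ge2$, some cascade with activation $f$ and $O(\log n)$ hidden units simulates $A$ up to size $n$. Its weights, biases and fan-in are bounded independently of $n$.*

The network first gives each node a binary address and then uses the addresses to contract the tree. The number $|v|$ would be a suitable address, but the obvious way to extract its digits uses growing weights. A distorted version is enough.

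Call a strictly increasing map $\alpha:\{1,\dots,n\}\to\{0,\dots,2^d-1\}$ an *address map with offset $\nu$* if, for $0\le j\le d$ and $s<s'$,

$$\lfloor\alpha(s)/2^j\rfloor=\lfloor\alpha(s')/2^j\rfloor\quad\Longrightarrow\quad\alpha(s'-s)<2^{j+\nu}.\tag{4}$$

**LEMMA 5.2.** *There is an absolute constant $\nu$ with the following property. Fix a sigmoid and $0<\eta\le1/16$. For every $n\ge2$ there are an address map with offset $\nu$ and $d=O(\log n)$, and a cascade that outputs the $d$ digits of $\alpha(|v|)$ to within $\eta$ whenever $|v|\le n$. The cascade has $O(\log n)$ units and bounded weights, biases and fan-in.*

**LEMMA 5.3.** *Let $\alpha$ be an address map with bounded offset. Given the digits of $\alpha(|v|)$ at every node, $O(d)$ modules compute $q(v)$ at every node of every tree with at most $n$ nodes.*

The theorem follows by implementing the modules of Lemma 5.3 with sigmoids. If $y$ is the unit that indicates a final state, we take the score $4y-2$.

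### 5.1. Computing the Addresses

We iterate an expanding map of the circle, in the spirit of the iterated tent maps of Telgarsky (2016). The digits are recovered from the least significant one upwards, as in the phase estimation of Kitaev (1995). To obtain property (4), we make the expansion slowest at the point that represents size zero.

*Proof of Lemma 5.2.*

*Step 1: a fixed block.* Write the points of an annulus as $z=(1+\rho)(\cos2\pi\theta,\sin2\pi\theta)$, with $|\rho|\le1/2$ and $\theta\in\mathbb R$. Let $\|\theta\|$ be the distance from $\theta$ to $\mathbb Z$, and put

$$V=\|\theta\|^2+\rho^2,\qquad\lambda=\tfrac74,\qquad g(\theta,\rho)=2\theta-\frac{(1-\rho^2)\sin2\pi\theta}{8\pi}.$$

Direct computation gives $\partial_\theta g\ge\lambda+\rho^2/4+\frac32\|\theta\|^2$ and $|\partial_\rho g|\le|\rho|\,\|\theta\|/2$. Hence

$$\partial_\theta g-|\partial_\rho g|\ge\lambda+V/8,\qquad\partial_\theta g+|\partial_\rho g|\le2.4.\tag{5}$$

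The rule $(\theta,\rho)\mapsto(g,0)$ defines a smooth map of the annulus that fixes the point $z=(1,0)$.

For a bounded, nonconstant, smooth activation, networks with one hidden layer and linear outputs are dense in $C^3$ on compact sets (Hornik, 1991). Their second-order Taylor polynomials at $(1,0)$ therefore fill a dense linear subspace of a finite-dimensional space, and hence all of it. Fix finitely many networks whose Taylor polynomials form a basis. Adding a small combination of them to a good approximation of our map, we make the approximation exact to second order at $(1,0)$.

By Taylor's theorem we obtain a network $B:\mathbb R^2\to\mathbb R^2$, independent of $n$, which in our coordinates reads $(g+E_1,E_2)$. Here each $E_h$ has period 1 in $\theta$ and

$$|E_h|,\ |\partial_\theta E_h|,\ |\partial_\rho E_h|\le V/1000.\tag{6}$$

*Step 2: iteration.* For $|x|\le1/100$ let $z_0(x)=(1,2\pi x)$ and $z_{i+1}=B(z_i)$. Let $\theta_i(x),\rho_i(x)$ be the coordinates of $z_i(x)$, with $\theta_i$ continuous and $\theta_i(0)=0$.

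We have $1/2\le\theta_0'\le1$ and $|\rho_0'|\le\theta_0'$. If $|\rho_i'|\le\theta_i'$, then (5) and (6) give $\lambda\theta_i'\le\theta_{i+1}'\le\frac52\theta_i'$ and $|\rho_{i+1}'|\le\theta_{i+1}'$. Thus, for all $i$,

$$\tfrac12\lambda^i\le\theta_i'\le(5/2)^i,\qquad|\rho_i'|\le\theta_i'.\tag{7}$$

For $x\ge0$ it follows that $|\rho_i|\le\theta_i$, and so $\theta_{i+1}\le\lambda\theta_i(1+C\theta_i)$ with $C$ absolute. Consequently there is an absolute $\sigma\in(0,1/100)$ such that

$$\theta_i(x)\le2\lambda^ix\qquad\text{whenever }0\le\lambda^ix\le\sigma.\tag{8}$$

Indeed, by induction $\theta_i\le\lambda^ix\prod_{l<i}(1+2C\lambda^lx)$, and the product is at most $\exp(2C\sigma/(\lambda-1))\le2$.

*Step 3: the address map.* Let $d=\lceil C_1\log n\rceil$, with $C_1$ a large constant, and let $\varepsilon=4\lambda^{-d}$. We may assume $2\varepsilon n\le\sigma$. Choose $\omega\in[0,1/100]$ so that each of the numbers $\theta_d(\varepsilon s)$, $1\le s\le n$, is at distance at least $1/(1000n)$ from $\omega+\frac12\mathbb Z$. This is possible because the excluded values of $\omega$ have measure at most $1/500$. Define

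$$\alpha(s)=\big\lfloor2(\theta_d(\varepsilon s)-\omega)\big\rfloor,\qquad a_i(s)=\lfloor\alpha(s)/2^{d-i}\rfloor.$$

By (7), $\theta_d(\varepsilon s)$ increases by at least 2 when $s$ increases by 1. So $\alpha$ is nonnegative and strictly increasing. We claim that

$$\theta_i(\varepsilon s)\text{ lies within }1/100\text{ of }\big[a_i/2,\ (a_i+1)/2\big].\tag{9}$$

This is clear for $i=d$. If it holds for $i+1$, then $g(\theta_i,\rho_i)$ lies within $0.011$ of $[a_i,a_i+1]$. The function $g(\cdot,\rho_i)$ maps $[a_i/2,(a_i+1)/2]$ onto this interval and has slope at least $7/4$. This proves the claim for $i$.

Since $\theta_0(\varepsilon s)\le\sigma$, (9) gives $a_0=0$, that is, $\alpha<2^d$.

Fix an integer $\nu$ with $2\lambda^{-\nu}\le\sigma$. Assume the premise of (4) and put $i=d-j$. By (9), $\theta_i(\varepsilon s')-\theta_i(\varepsilon s)\le1$, so (7) gives $\lambda^i\varepsilon(s'-s)\le2$. If $i\ge\nu$, then (8) gives $\theta_{i-\nu}(\varepsilon(s'-s))\le2\sigma$. By (9), $a_{i-\nu}(s'-s)=0$, which is the conclusion of (4). If $i<\nu$, the conclusion follows from $\alpha<2^d$.

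*Step 4: measuring the size.* Fix $\zeta$ with $f'(\zeta)>0$, and put

$$\psi(y)=\frac{f(\zeta+y)-f(\zeta)}{f'(\zeta)}=y+O(y^2).$$

Up to a fixed affine change of its output, one unit computes $x(v)=\psi\big(\varepsilon+\sum_jx(v_j)\big)$. For large $C_1$, induction on $|v|\le n$ shows that the argument of $\psi$ has modulus at most $2\varepsilon n$ and that

$$\big|x(v)-\varepsilon|v|\big|\le C|v|(\varepsilon n)^2.$$

Next, $d$ copies of $B$ compute the points $z_i(x(v))$. Their linear outputs are absorbed in the weights of the units that read them. By (7), the angles $\theta_i(x(v))$ and $\theta_i(\varepsilon|v|)$ differ by at most

$$C(5/2)^d\varepsilon^2n^3=16C(40/49)^dn^3\le\frac1{2000n},$$

again for large $C_1$.

*Step 5: reading the digits.* The digits are the parities of $a_1,\dots,a_d$. The quantity $(1+\rho_d)\sin2\pi(\theta_d-\omega)$ is a linear function of $z_d(x(v))$. It has sign $(-1)^{a_d}$ and modulus at least $1/(1000n)$. The map $y\mapsto\psi(3y)$ preserves signs and satisfies $|\psi(3y)|\ge\min(2|y|,y_0)$ for a constant $y_0>0$. So $O(\log n)$ units raise the modulus to at least $y_0$, and one more unit gives the parity of $a_d$ to within $\eta$.

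Suppose that the parity $\beta$ of $a_{i+1}$ is available. We have $|\theta_{i+1}-2\theta_i|\le0.041$. Together with (9) for $i+1$ and Step 4, this places $\theta_i(x(v))$ within $1/6$ of $a_i/2+(2\beta+1)/8$. Hence the linear function

$$\ell_\beta(z_i)=(1+\rho_i)\cos2\pi\big(\theta_i-(2\beta+1)/8\big)$$

has sign $(-1)^{a_i}$ and modulus at least $1/4$. Both $\ell_0$ and $\ell_1$ have modulus at most $3/2$.

If $y$ is the unit that approximates $\beta$, apply high-gain units to $-\ell_0-2y$ and to $-\ell_1-2(1-y)$, and take their disjunction. These three units, with bounded weights, give the parity of $a_i$ to within $\eta$. □

### 5.2. Contracting the Tree

We adapt parallel tree contraction (Miller & Reif, 1985), with cuts determined by subtree sizes as in Gazit et al. (1988). Here information may travel only towards the root.

*Proof of Lemma 5.3.* The network maintains a set $K$ of finished nodes, closed under descendants. Every other node is either a *base* or *linked*, and a linked node has exactly one child outside $K$. Following these children from $v\notin K$ leads to a base, written $\mathrm{base}(v)$. The nodes with the same base form a *chain*.

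Boundedly many bits at $v$ record its status. They also record $q(v)$ if $v\in K$, and otherwise a map $\mu_v:Q\to Q$ with

$$q(v)=\mu_v\big(q(\mathrm{base}(v))\big).$$

Each update writes these data into new units. Initially $K$ is empty, every node is a base, and every $\mu_v$ is the identity.

A bit held by a base can be sent to its whole chain by unit (2). Let *pass* mean that the node is linked, and let *set* mean that it is a base holding 1. The unit outputs 0 on $K$, so at a linked node only the child in the chain contributes. Each of the following operations therefore takes one module.

**Rake.** Each base whose children all lie in $K$ computes its state and sends it, with a flag, along its chain. Each node $v$ of the chain applies $\mu_v$ and enters $K$.

**Join.** Let $S$ be a marked set of bases. Assume that each $b\in S$ has exactly one child $u\notin K$, and that $\mathrm{base}(u)\notin S$. Let $\tau:Q\to Q$ be the transition at $b$ with the states of its other children filled in. The base $b$ sends $\tau\circ\mu_u$, with a flag, along its chain. Each node $v$ of the chain replaces $\mu_v$ by $\mu_v\circ\tau\circ\mu_u$, and $b$ becomes linked.

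Put $\alpha_j(v)=\lfloor\alpha(|v|)/2^j\rfloor$. The tests $\alpha_j(u)=\alpha_j(v)$ between a node $v$ and its children $u$ are computed in advance for $j=d,\dots,0$, with one module for each $j$. At stage $j$ we maintain the following invariant:

> a node $v\notin K$ is linked if and only if it has a child $u\notin K$ with $\alpha_j(u)=\alpha_j(v)$.

It holds initially for $j=0$, because $\alpha$ is strictly increasing, and raking preserves it. It implies that $\alpha_j$ is constant on each chain and smaller on the unfinished children of its base. So $h$ rakes finish all nodes with $\alpha_j<h$.

At stage $j<d$ we rake $2^{\nu+1}$ times. This finishes all nodes with $\alpha(|v|)<2^{j+1+\nu}$. Let $S$ consist of the bases $b$ that have a child $u\notin K$ with $\alpha_{j+1}(u)=\alpha_{j+1}(b)$. Every other child $u'$ of $b$ has $|u'|\le|b|-|u|$, so it lies in $K$ by (4). Since $b$ is a base, $\alpha_j(u)<\alpha_j(b)$. Hence $\alpha_j(b)$ is odd and $\alpha_j(\mathrm{base}(u))=\alpha_j(u)$ is even, so $\mathrm{base}(u)\notin S$. We may therefore join, and this establishes the invariant for $j+1$.

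At stage $d$ we have $\alpha_d=0$ everywhere, and one rake finishes the tree. □

The construction is compatible with the freezing of units. Placing the networks for $n=2,4,16,256,\dots$ one after another gives a single infinite cascade. For every $n$, its first $O(\log n)$ units simulate $A$ up to size $n$, and only the output weights depend on $n$.

## 6. GROWTH WITH THE STEP FUNCTION

For step units there is a gap between logarithmic and linear growth, and counting decides on which side an automaton falls.

**THEOREM 6.1.** *Consider cascades with the step function and arbitrary weights. If $A$ counts, the least number of units that simulate $A$ up to size $n$ is $\Theta(n)$. Otherwise it is $O(\log n)$, and it is $O(1)$ if $r=1$.*

*Proof.* For any automaton, $n$ rakes without joins suffice.

Suppose that $A$ counts, and use the setting of Section 4. We claim that $x_i(m,0)$ is constant for $m\ge i$. If this holds for the earlier units, then the terms $u_s(m)$ in (3) are constant for $m\ge i-1$. From then on, $x_i(m,0)$ evolves under a fixed nondecreasing map of $\{0,1\}$. Such a map is idempotent, which proves the claim. A cascade with $k$ units thus has the same outputs on $t_k$ and $t_{k+1}$, and errs on a tree with $O(k+1)$ nodes.

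Suppose now that $A$ does not count. We enlarge a set $K$ of finished nodes in rounds, starting from $K=\emptyset$. In each round, let $U$ consist of the nodes outside $K$ whose subtree contains no node with two children outside $K$. A module with one unit (2) computes $U$. We will evaluate all of $U$ with one more module and add it to $K$.

A node unfinished after round $i$ has in its subtree two siblings that were unfinished after round $i-1$. Its subtree therefore has at least $2^i$ nodes, which is the usual bound on the Strahler number. Hence $\lfloor\log n\rfloor+1$ rounds suffice, and one suffices if $r=1$.

Call a node of $U$ a base if all its children lie in $K$. Otherwise call it linked, through its only child outside $K$. The recursive units below output 0 outside $U$.

For each $j$, let $\pi_j(v)$ be the parity of the number of links through a $j$th child between $v$ and its base. One unit computes $\pi_j$. Its self-weight is $-1$ for the $j$th child and $+1$ for the others. The rest of its net input is $1/2$ at nodes linked through the $j$th child, $-1/2$ at other linked nodes, and $-r-1/2$ elsewhere.

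Define a word automaton with states $(Q\times\mathbb Z_2^r)\cup\{\bot\}$. Its letters are the triples $(\tau,j,\pi)$, where $\pi\in\mathbb Z_2^r$ and $\tau$ is the map of a context whose hole is the $j$th child of the root. This letter sends $(q,\pi)$ to $(\tau(q),\pi+e_j)$, where $e_j$ is the $j$th unit vector, and sends all states not of this form to $\bot$.

Suppose that some word had a cycle of length at least two. All states of the cycle would carry the vector $\pi$ of its first letter. The word would then describe an even context with such a cycle in $Q$, contrary to our assumption.

We now use the theorem of Krohn and Rhodes (1965), as Knorozova and Ronca (2024) do for sequences. It states that an automaton in which no word has such a cycle is a homomorphic image of a subautomaton of a cascade of flip-flops. A flip-flop is a bit that is set, reset or kept, according to the letter and to the previous values of the earlier bits.

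Each flip-flop is implemented by a module containing unit (2). At a base $v$ we load a bit vector that represents $(q(v),0)$. At a linked node we apply the letter determined by its label, its finished children, and the vector $\pi$ of its unfinished child. Decoding the flip-flops gives $q(v)$ throughout $U$. □

On trees the logarithm cannot be removed. Take leaves 0 and 1 and two binary labels, *left* and *right*, which return the state of the corresponding child. Let 1 be the final state. Every context induces a constant map or the identity, so this automaton does not count.

**PROPOSITION 6.2.** *A step cascade needs $\Omega(\log n)$ units to simulate this automaton up to size $n$.*

*Proof.* Suppose that trees $t,t'$ have different states and agree on the units before $i$. By symmetry assume $|\hat w_{ii1}|\ge|\hat w_{ii2}|$. The four trees $\mathit{right}(a,b)$ with $a,b\in\{t,t'\}$ agree on the earlier units. For each $a$, the two net inputs of unit $i$ span an interval, and the two intervals share at most an endpoint. So $H$ is constant on one of them. This gives trees, one level higher, that have different states and agree on the units up to $i$. Starting from the two leaves, we defeat $k$ units with trees of fewer than $2^{k+1}$ nodes. □

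## 7. A LOWER BOUND FOR SIGMOIDS

**THEOREM 7.1.** *Let $A$ count, let $f$ be a sigmoid, and fix $W$. A cascade with activation $f$, weights of modulus at most $W$ and arbitrary biases needs $\Omega(\log n/\log\log n)$ units to simulate $A$ up to size $n$.*

The classical argument shows that a cascade eventually settles under a periodic input. It gives no bound on the waiting time, and a single unit near a bifurcation can wait arbitrarily long before it switches. We instead find a long time interval on which all outputs are very close to analytic functions of time. Each unit shortens this interval by only a polylogarithmic factor.

Let $I$ be an interval of integers, with $|I|$ elements. A *$\delta$-orbit* of a function $F(m,x)$ on $I$ is a sequence in $(-2,2)$ with $|x_{m+1}-F(m,x_m)|\le\delta$. An *orbit* is a 0-orbit. Given a $\delta$-orbit $(x_m)$ and a polynomial $P(m,x)$, call $m\in I$ *captured* if, for some $m_0\le m$ in $I$, there is a $\delta$-orbit $\varphi$ on $[m_0,m]$ that lies in the zero set of $P$ and satisfies $|x_{m_0}-\varphi_{m_0}|\le2\delta$.

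The first lemma is a discrete form of the Rolle argument of Khovanskii (1991).

**LEMMA 7.2.** *Let $F,P$ be real polynomials of degree at most $D$, where $D\ge2$, and let $F(m,\cdot)$ be nondecreasing on $[-2,2]$ for $m\in I$. Let $(x_m)$ be a $\delta$-orbit of $F$. Then $I$ splits into $D^{O(1)}$ intervals, on each of which either the sign ($-$, $0$ or $+$) of $P(m,x_m)$ is constant or every point is captured. If $\delta=0$, the sign is constant on each interval.*

*Proof.* If $\delta=0$, then $P(m,x_m)=0$ at captured points, so the last assertion follows from the first. Since partitions can be superposed, we may assume that $P$ is irreducible over $\mathbb R$. The cases where $P$ does not involve $x$, or is a multiple of $x\pm2$, are trivial.

Cut the real $m$-axis at the $O(D^2)$ zeros of $P(m,\pm2)$ and of the leading coefficient and discriminant of $P$ in $x$. Between cuts, the real roots of $P(m,\cdot)$ form at most $D$ disjoint continuous branches. The sign of $P(m,x_m)$ is determined by the position of $x_m$ relative to the branches in $(-2,2)$. It is enough to treat one such branch $\varphi$.

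Put $e(m)=F(m,\varphi(m))-\varphi(m+1)$. A solution of $e(m)=\pm\delta$ gives a common zero of $P(m,x)$ and $P(m+1,F(m,x)\mp\delta)$. If the first polynomial does not divide the second, Bézout's theorem allows at most $D^3$ common zeros. If it does, then $F(m,\varphi(m))\mp\delta$ is itself a branch at $m+1$, so it equals $\varphi(m+1)$ always or never. After $D^{O(1)}$ further cuts, one of the conditions $e>\delta$, $e<-\delta$, $|e|\le\delta$ therefore holds throughout each interval.

By monotonicity,

$$x_m\ge\varphi(m)\ \Rightarrow\ x_{m+1}-\varphi(m+1)\ge e(m)-\delta,$$

$$x_m\le\varphi(m)\ \Rightarrow\ x_{m+1}-\varphi(m+1)\le e(m)+\delta.$$

Under either of the first two conditions, the sign of $x_m-\varphi(m)$ changes at most twice. Under the third, $\varphi$ is a $\delta$-orbit, and immediately after the first change of sign $|x_m-\varphi(m)|\le2\delta$. From there on, every point of the interval is captured. □

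We return to the setting of Section 4. Let $n$ be large, put $L=\log n$, and assume $k\le L$. A subinterval of $I$ is *large* if it has at least $|I|/L^{O(1)}$ elements.

The *disc of $I$* is the complex disc of radius $|I|$ about its midpoint. It contains the disc of every subinterval. Fix $C_0\ge5$ bounding $f$ on its strip. A sequence is *$\delta$-smooth on $I$* if on $I$ it is within $\delta$ of a function that is holomorphic and bounded by $C_0$ on the disc of $I$, and real on the real axis.

**LEMMA 7.3.** *Let $n^{-3L}\le\delta\le n^{-10}$ and $\sqrt n\le|I|\le n$. If all the sequences $x_l(\cdot,s)$ with $l<i$ are $\delta$-smooth on $I$, then all those with $l\le i$ are $n^2\delta$-smooth on a large subinterval. The constants do not depend on $i$.*

We use two classical facts (DeVore & Lorentz, 1993).

- If a function is holomorphic and bounded on a fixed complex neighborhood of a real rectangle, its Chebyshev expansion in the two variables converges geometrically on a smaller fixed neighborhood. The constants depend only on the neighborhood and the bound.
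- By Markov's inequality, a polynomial $\xi$ of degree at most $M$ satisfies $\max|\xi'|\le(2M^2/h)\max|\xi|$ on a real interval of length $h$.

The passage from constant signs to small differences in Step 4 follows an idea from the reparametrization theorem of Yomdin (1987) and Gromov (1987).

*Proof.* Write $x_m=x_i(m,0)\in[0,1]$. All intervals below are longer than any fixed power of $L$.

*Step 1: a polynomial recurrence.* In (3), replace the earlier units by their holomorphic approximations, which turns $u_s$ into a function $\tilde u_s$. Let $I_1$ be a central subinterval of length $\lfloor|I|/L^2\rfloor$. By Cauchy's estimate, $|\mathrm{Im}\,\tilde u_s|=O(1/L)$ on its disc. Put

$$\Phi_0(m,x)=x,\qquad\Phi_s(m,x)=f\big(w_s\Phi_{s-1}(m,x)+\tilde u_s(m)\big).$$

Near the real axis, $|\mathrm{Im}f(z)|\le C|\mathrm{Im}\,z|$. So there is a constant $\eta_0>0$ such that $\Phi_1,\dots,\Phi_p$ are holomorphic and bounded by $C_0$ for $m$ in the disc of $I_1$ and $|\mathrm{Im}\,x|<\eta_0$. For real arguments, $\Phi_p$ is nondecreasing in $x$, and

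$$|x_i(m,s)-\Phi_s(m,x_m)|\le Ck\delta\qquad(m\in I_1).\tag{10}$$

Rescale $I_1$ to length 1. Approximate $\Phi_p$ and $\partial_x\Phi_p$ to within $\delta$, for $x\in[-2,2]$, by a truncated Chebyshev expansion and its derivative. Adding $\delta x$ gives a real polynomial $F$ of degree $O(L^2)$ that is nondecreasing in $x$ on $[-2,2]$. In the rescaled variables, $F$ and its first two derivatives are bounded on a fixed complex neighborhood of the rectangle. On $I_1$, the sequence $(x_m)$ is a $\delta_1$-orbit of $F$, with $\delta_1=L^2\delta$.

*Step 2: a nearby exact orbit.* Apply Lemma 7.2 with $P=\partial_xF-1$. Along a capturing $\delta_1$-orbit $\varphi$, the distance $\varepsilon_m=|x_m-\varphi_m|$ starts at most $2\delta_1$ and satisfies

$$\varepsilon_{m+1}\le\varepsilon_m+C\varepsilon_m^2+2\delta_1.$$

It therefore stays at most $3n\delta_1$, and $|P(m,x_m)|\le1/n$ at captured points. Hence there is a large interval $I_2$ on which one of the following holds throughout:

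$$\text{(a)}\ \ \partial_xF(m,x_m)\le1+1/n,\qquad\qquad\text{(b)}\ \ \partial_xF(m,x_m)\ge1-1/n.$$

Within distance $n^{-2}$ of $x_m$, the same bounds hold with $2/n$ in place of $1/n$.

In case (a), let $(y_m)$ be the orbit that agrees with $(x_m)$ at the first point of $I_2$. In case (b), let it agree at the last point, and solve backwards using the intermediate value theorem. In both cases one step turns an error $\varepsilon$ into at most $(\varepsilon+\delta_1)/(1-2/n)$. Thus

$$|y_m-x_m|\le8n\delta_1\qquad(m\in I_2).\tag{11}$$

*Step 3: a one-sided bound on a high difference.* Let $M=\lceil L^3\rceil$, and let $\Delta$ be the forward difference operator. By Lemma 7.2 with $P=F-x$, the orbit $y$ is monotone on a large interval. Cutting that interval into $M^4$ equal parts, we find a large $I_3$, with $|I_3|\le|I_1|/M^4$, on which $y$ varies by at most $4/M^4$. Take an interior point $m_*$ of $I_3$ and put $y_*=y_{m_*}$.

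In case (a), Taylor's formula gives, for complex $|m-m_*|\le|I_1|/M^3$ and $|x-y_*|\le1/M$,

$$|F(m,x)-y_*|\le(1+C/M)\,|x-y_*|+C/M^3.\tag{12}$$

Put $Y_0=x$ and $Y_{h+1}=F(m+h,Y_h)$. On the polydisc $|m-m_*|\le|I_1|/(2M^3)$, $|x-y_*|\le1/M^3$, inequality (12) keeps $Y_0,\dots,Y_M$ within $O(1/M^2)$ of $y_*$. So

$$R(m,x)=\sum_{h=0}^M(-1)^{M-h}\binom MhY_h$$

is holomorphic and bounded by $2^M$ there. Except at the last $M$ points of $I_3$, we have $R(m,y_m)=\Delta^My_m$.

In case (b), the maps $F(m,\cdot)$ have holomorphic inverses near $y_*$, with bounded first and second derivatives in the rescaled variables. These inverses satisfy (12). Iterating them gives a function $R$ with the same bound and with $R(m,y_m)=\Delta^My_{m-M}$, except at the first $M$ points.

The points $(m,y_m)$ with $m\in I_3$ lie in the concentric polydisc of half the radii. There $R$ is within $n^{-M}$ of a real Taylor polynomial of degree $O(ML)$. Apply Lemma 7.2 to this polynomial and to the orbit $y$. We obtain a large interval $I_4$ on which $\Delta^My\ge-n^{-M}$ throughout, or $\Delta^My\le n^{-M}$ throughout. We treat the first possibility, the other being symmetric.

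*Step 4: approximation by a polynomial.* With $m_0$ the first point of $I_4$, put

$$z_m=y_m+n^{-M}\binom{m-m_0}{M}.$$

Then $|z_m-y_m|\le1/M!$, $|z_m|\le3$, and $\Delta^{M-1}z$ is nondecreasing.

Let $h=\lfloor|I_4|/(10M)\rfloor$. An $(M-1)$st difference of $z$ with step $h$ has modulus at most $3\cdot2^{M-1}$. It is also a sum of $h^{M-1}$ values of $\Delta^{M-1}z$, taken within its span. Using one such difference at each end of $I_4$, together with monotonicity, we get

$$|\Delta^{M-1}z|\le3(2/h)^{M-1}$$

on the middle half of $I_4$.

On a central interval $[m_1,m_1+h]$, Newton's formula now gives a real polynomial $\xi$ of degree at most $M-2$ with

$$|z_m-\xi(m)|\le\binom h{M-1}\,3(2/h)^{M-1}\le\frac{3\cdot2^{M-1}}{(M-1)!}\le\delta.$$

By (11), $|x_m-\xi(m)|\le9n\delta_1$, so $|\xi|\le2$ at the integers of this interval. Since $h\ge2M^2$, Markov's inequality gives $|\xi|\le4$ on the whole real interval, and then $|\xi^{(j)}|\le4(2M^2/h)^j$ for every $j$.

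Let $I_5$ be a subinterval of length $\lfloor h/M^3\rfloor$. By Taylor's formula, $|\xi|\le5$ and $|\mathrm{Im}\,\xi|=O(1/M)<\eta_0$ on its disc. So the functions $\Phi_s(m,\xi(m))$ are holomorphic and bounded by $C_0$ there. By (10), they approximate $x_i(m,s)$ on $I_5$ to within $O(n\delta_1)\le n^2\delta$. □

*Proof of Theorem 7.1.* Suppose that $k\le\gamma L/\log L$ for a small constant $\gamma>0$. Start with $\delta=n^{-3L}$ and $I=\{0,\dots,\lfloor n/C\rfloor\}$. Here $C$ is chosen so that, for $m\in I$, the trees $t_m$ and $t_{m+1}$ placed in a distinguishing context have at most $n$ nodes.

Apply Lemma 7.3 for $i=1,\dots,k$. The interval shrinks by a total factor $L^{O(k)}$, which is at most $n^{1/3}$ for small $\gamma$. The error stays at most $n^{2k-3L}\le n^{-10}$. So all the applications are legitimate, and every unit is $n^{-10}$-smooth on a common interval of length at least $\sqrt n$.

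At a central point $m$ of this interval, Cauchy's estimate shows that the outputs of each unit on $t_m$ and $t_{m+1}$ differ by $O(1/\sqrt n)$. The weights are bounded and $f$ is Lipschitz, so passing through one node multiplies the largest difference by at most $2^{O(k)}$. After a distinguishing context of bounded size, the two scores therefore differ by at most $2^{O(k)}/\sqrt n<2$. This is a contradiction, since exactly one of the two trees is accepted. □

For sequences, Theorems 5.1, 6.1 and 7.1, with the sigmoid implementation of modules, classify all finite automata.

**COROLLARY 7.4.** *Fix a finite automaton $A$, a sigmoid, and a sufficiently large weight bound. If $A$ does not count, one recurrent cascade-correlation network simulates it on all sequences. Otherwise, the least number of units that simulate $A$ up to length $n$ is $\Omega(\log n/\log\log n)$ and $O(\log n)$.*

## 8. CONCLUSIONS

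For analytic sigmoids, the limitation of cascade-correlation found by Sperduti (1997) costs at most a logarithmic number of units. This holds for every tree automaton and requires no growth of the weights. For automata that count, the cost is unavoidable up to a factor $\log\log n$ when the weights are bounded and the margin is fixed, and it becomes linear with the step function. The upper bounds also apply to acyclic graphs with a supersource, with $n$ the size of the unfolded tree.

We have not closed the factor $\log\log n$, and our lower bound for sigmoids does not cover unbounded weights. Moreover, the results concern the networks that the architecture can represent. Whether training by correlation finds networks of logarithmic size remains to be studied.
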